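\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fr}{\mathfrak r}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}

\title{Noise Floors and Actuator Shapes in Finite-Dimensional Feedback Stabilization of Stochastic Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

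\begin{document}
\maketitle

\begin{abstract}
We study the smallest mean-square residual that $N$ disjoint indicator actuators of total measure at most $\theta<1$ can maintain in a nonautonomous stochastic parabolic equation on the unit cube of $\mathbb R^d$, $d\ge2$. The noise has covariance $(-\Delta_{\rm Neu}+\ell^{-2})^{-\alpha}$, $\alpha>d/2$, and a smooth positive additive amplitude. The nonlinearities are globally Lipschitz. The convection field has bounded divergence and, for Neumann conditions with $d\ge3$, is tangential. Let $\beta=(2\alpha+2-d)/d\neq2$. We prove that the optimal residual has order $N^{-2/d}$ for shape-regular convex supports, $N^{-\beta}+N^{-2}(\log N)^{d-1}$ for axis-parallel boxes, and $N^{-\beta}+N^{-2}$ for general convex supports. The lower bounds hold for all adapted controls. They are attained by the oblique-projection feedback with large gain. The logarithm comes from Roth's theory of irregularities of distribution. For $\beta=2$, the last two orders are determined up to a factor $(\log N)^4$.
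\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how well additive noise can be suppressed with a given number of localized actuators. The controlled system is
\begin{subequations}\label{eq:sys}
\begin{align}
 \dd X+\bigl(-\nu\Delta X+aX+b\cdot\nabla X+f(X)\bigr)\dd t
 &=\bigl(\xi+z(X)\bigr)\dd W_t+\sum_{i}u_i(t)\one_{\omega_i}\,\dd t,\\
 \mathfrak TX|_{\partial\cO}=0,\qquad X|_{t=0}&=X_0 .
\end{align}
\end{subequations}
It is posed on $\cO=(0,1)^d$, $d\ge2$, with Dirichlet or Neumann conditions. The coefficients $a,b$ depend on time and space, and $f,z$ are globally Lipschitz. The amplitude $\xi$ is smooth and positive in $\cO$. The Wiener process $W$ has the Mat\'ern-type covariance $Q=(-\Delta_{\rm Neu}+\ell^{-2})^{-\alpha}$ with $\alpha>d/2$. There are at most $N$ actuator supports $\omega_i$. They are pairwise disjoint, and their total measure is at most a fixed $\theta<1$. The full hypotheses, which include a restriction on $b$, are collected in Assumption~\ref{ass:standing}.

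Azmi, von der Heydt and Rodrigues~\cite{AHR} showed that an oblique-projection feedback yields
\begin{equation}\label{eq:AHR}
 \E\|X_t\|_{L^2(\cO)}^2\le e^{-2\mu t}\,\E\|X_0\|_{L^2(\cO)}^2+C_{\rm add},
\end{equation}
with $C_{\rm add}$ proportional to $1/\mu$. Their coercivity condition forces $\mu=O(N^{2/d})$, by the min--max principle. The residual that it certifies is therefore at best of order $N^{-2/d}$.

We determine how far this residual can be lowered. Put $\beta:=(2\alpha+2-d)/d$ and suppose that $\beta\ne2$. For large $N$, the infimum of $\limsup_{t\to\infty}\E\|X_t\|^2_{L^2(\cO)}$ over all supports of a given type and all adapted controls is comparable to
\begin{equation}\label{eq:rates}
\begin{aligned}
 \fr_{\rm reg}(N)&:=N^{-2/d}&&\text{for shape-regular convex sets},\\
 \fr_{\rm box}(N)&:=N^{-\beta}+N^{-2}(\log N)^{d-1}&&\text{for axis-parallel boxes},\\
 \fr_{\rm conv}(N)&:=N^{-\beta}+N^{-2}&&\text{for convex sets}.
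\end{aligned}
\end{equation}
Moreover, no $N$ actuators in $L^2(\cO)$ achieve a smaller order than $N^{-\beta}$. These are Theorems~\ref{thm:lower} and~\ref{thm:upper}. At the single exponent $\beta=2$, our upper bounds for boxes and convex sets exceed the lower bounds by a factor $(\log N)^4$, and we do not close this gap.

The supports used in~\cite{AHR} are shape-regular. For them, no control law improves the order $N^{-2/d}$. However, the same feedback does much better with other boxes. If $\beta<2$, boxes are as good as arbitrary actuators in $L^2(\cO)$, up to a constant. If $\beta>2$, the number of boxes needed for a residual $\epsilon$ has order $\epsilon^{-1/2}|\log\epsilon|^{(d-1)/2}$, whereas the number of cubes has order $\epsilon^{-d/2}$.

The mechanism is the following. Noise injected at distance $h$ from the supports accumulates for a time of order $h^2$ before the control reaches it. For $N$ cubes the typical distance is $N^{-1/d}$, while $N$ thin parallel plates reduce it to $N^{-1}$. The plates must also reproduce the variation of the noise in their tangential directions. A box has a constant profile, so this variation has to be resolved by the positions of the vertices. The vertices thus act as quadrature nodes, and they are subject to a discrepancy bound.

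\paragraph{Related work.}
The feedback of~\cite{AHR} builds on deterministic oblique-projection designs such as~\cite{KRW}. Localized stabilization under multiplicative noise is studied in~\cite{Barbu,HLP,HP}. Those results concern decay to zero and do not address an additive residual. The dependence of the residual on $N$ implied by~\eqref{eq:AHR} is the best that we know of for~\eqref{eq:sys}. Actuator placement is named as a topic for further study in~\cite{AHR}.

The accuracy achievable when control effort is free is a classical subject in finite dimensions~\cite{KS}. For parabolic equations, actuator locations and shapes have been optimized for $H_2$ criteria~\cite{MDY}, for control energy~\cite{PTZ}, and for linear-quadratic costs~\cite{KKS,AW}. Tr\'elat and Zuazua~\cite{TZ} quantify how the controllability Gramian of a finite-dimensional system depends on the actuator rank. To our knowledge, the orders~\eqref{eq:rates} do not appear in this literature.

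Our tools come from approximation and discrepancy theory. Davydov~\cite{Dav} found that anisotropic convex partitions improve piecewise constant approximation in $L^p$ from order $N^{-1/d}$ to $N^{-2/(d+1)}$; see also~\cite{DKS}. This is the closest precedent for the gain from thin supports. Here the supports have small total measure and the relevant norm has negative order. The logarithmic lower bound adapts Roth's method of oscillating functions on empty dyadic boxes~\cite{Roth54}. The upper bound uses point sets of optimal $L^2$-discrepancy, due to Davenport~\cite{Davenport} for $d=2$ and to Roth~\cite{Roth80} in general. It also uses the Hlawka--Zaremba identity, the tent transformation, and the allocation of degrees of freedom among dyadic levels. All three are standard devices; see~\cite{DKSl,DTU}.

\paragraph{Contributions.}
Under Assumption~\ref{ass:standing}, we obtain the following.
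\begin{itemize}
\item We prove lower bounds of the orders~\eqref{eq:rates} for the nonlinear equation. They hold on every time interval of unit length, for all adapted controls, with no bound on the control effort.
\item We construct supports of arbitrarily small total measure for which the feedback of~\cite{AHR} attains these orders when $\beta\ne2$. The decay rate retains the order $N^{2/d}$.
\item For $\beta>2$, we show that the price of using axis-parallel boxes in place of general convex sets has exact order $(\log N)^{d-1}$.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:framework} fixes the setting. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} constructs the actuators and estimates the closed loop.

\section{Framework and Actuator Configurations}\label{sec:framework}

\subsection{Functional Setting}

Let $H=L^2(\cO)$, with norm $\|\cdot\|$ and scalar product $\inp\cdot\cdot$. Let $V=H^1_0(\cO)$ in the Dirichlet case and $V=H^1(\cO)$ in the Neumann case. Both carry the norm $\|v\|_{H^1}^2=\|v\|^2+\|\nabla v\|^2$. We write $x=(x',x_d)$. A \emph{box} is a product $R=R_1\times\dots\times R_d=R'\times R_d$ of nonempty open intervals. It is \emph{dyadic} if each factor has the form $(m2^{-j},(m+1)2^{-j})\subset(0,1)$.

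\subsection{Probability Space and Noise}

Fix $\ell>0$ and $\alpha>d/2$, and set $r:=\lceil\alpha\rceil\ge2$. For $k\in\mathbb N_0^d$, let $e_k$ be the $H$-normalized multiple of $\prod_i\cos(\pi k_ix_i)$, and let $q_k=(\pi^2|k|^2+\ell^{-2})^{-\alpha}$. Then $Qe_k=q_ke_k$ and $W=\sum_k\sqrt{q_k}B_ke_k$. Here the $B_k$ are independent Brownian motions with respect to a filtration $(\mathcal F_t)$ that satisfies the usual conditions. Since $|e_k|\le2^{d/2}$,
\begin{equation}\label{eq:HS}
 \sum_kq_k\|ve_k\|^2\le2^d\Tr(Q)\|v\|^2\qquad\forall\,v\in H.
\end{equation}

\subsection{Standing assumptions and admissible controls}

\begin{assumption}[Coefficients]\label{ass:standing}
The coefficients are deterministic, $\nu>0$, and the following hold.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item The functions $a$, $b$ and $\dv b$ are essentially bounded on $(0,\infty)\times\cO$. In the Neumann case with $d\ge3$, the normal trace of $b(t,\cdot)$ vanishes for a.e.\ $t$.
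\item The maps $f\colon H\to H$ and $z\colon\mathbb R\to\mathbb R$ are globally Lipschitz and vanish at $0$.
\item The amplitude $\xi\in C^\infty(\overline\cO)$ is independent of time, and $\xi>0$ in $\cO$.
\end{enumerate}
\end{assumption}

\begin{definition}[Configurations]
Fix $\theta\in(0,1)$ and $\kappa\ge2$. An \emph{$N$-configuration of type} conv is a family of at most $N$ pairwise disjoint, nonempty, open, convex sets $\omega_i\subset\cO$ with $\sum_i|\omega_i|\le\theta$. It is of type box if every $\omega_i$ is a box. It is of type reg if every $\omega_i$ contains an open ball of radius $|\omega_i|^{1/d}/\kappa$. Its \emph{actuator space} is $\cU=\operatorname{span}\{\one_{\omega_i}\}$.
\end{definition}

Cubes are of type reg. So are rescaled copies of a fixed box or simplex, for a suitable $\kappa$.

A control is \emph{admissible} if it is progressively measurable and $\E\int_0^T|u|^2\dd t<\infty$ for all $T$. Initial data are always taken in $L^2(\Omega,\mathcal F_0;H)$. By~\eqref{eq:HS} and~\cite[Thms.~4.2.4, 4.2.5]{LR}, system~\eqref{eq:sys} then has a unique variational solution. It satisfies
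\[
 \E\sup_{t\le T}\|X_t\|^2+\E\int_0^T\|X_t\|_{H^1}^2\,\dd t<\infty\qquad\forall\,T>0,
\]
and It\^o's formula for the squared $H$-norm is available. The same is true under a bounded linear feedback, which therefore generates an admissible control.

The letters $c,C$ denote positive constants that depend only on $d,\alpha,\ell,\theta,\kappa$ and the coefficients. They never depend on $N$, the actuators, the control or $X_0$. The notation $\lesssim$, $\gtrsim$, $\asymp$ refers to such constants.

\section{Lower bounds for adapted controls}\label{sec:lower}

\begin{theorem}[Noise floor]\label{thm:lower}
Let Assumption~\ref{ass:standing} hold. There exist $c>0$ and $N_0$ such that, for all $N\ge N_0$, all initial data, all admissible controls and all $s\ge0$, the quantity
\[
 \cE:=\sup_{t\in[s,s+1]}\E\|X_t\|^2
\]
satisfies the following bounds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Arbitrary actuators.} If the indicators in~\eqref{eq:sys} are replaced by any $N$ elements of $H$, then $\cE\ge cN^{-\beta}$.
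\item \textbf{Indicator actuators.} For every $N$-configuration of type $\star\in\{{\rm reg},{\rm box},{\rm conv}\}$, we have $\cE\ge c\,\fr_\star(N)$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. Throughout this section, $\cU$ is the span of the actuators.

\subsection{A variance inequality}

\begin{lemma}\label{lem:variance}
Let $(\psi_m)$ be a finite family in $C_c^\infty(\cO)\cap\cU^\perp$, and let $Pv:=\sum_m\inp v{\psi_m}\psi_m$. Then
\[
 \sum_m\|Q^{1/2}(\xi\psi_m)\|^2\le C\,\|\Delta P\|_{\mathcal L(H)}\,\cE .
\]
\end{lemma}

\begin{proof}
The control does not appear in the equation for $\inp X{\psi_m}$. Apply It\^o's formula to the squares of these scalar processes and sum. The stochastic integrals have mean zero, because $\E\sup_{t\le s+1}\|X_t\|^2<\infty$. We obtain
\begin{align*}
 \Bigl[\E\inp{PX_t}{X_t}\Bigr]_{s}^{s+1}
 &=2\,\E\int_s^{s+1}\Bigl(\inp X{\nu\Delta PX-aPX+\dv(bPX)}-\inp{f(X)}{PX}\Bigr)\dd t\\
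 &\quad+\E\int_s^{s+1}\sum_m\bigl\|Q^{1/2}\bigl((\xi+z(X))\psi_m\bigr)\bigr\|^2\dd t .
\end{align*}
On $C_c^\infty(\cO)$ we have $\|v\|_{H^1}\le C\|\Delta v\|$, so $\|P\|_{\mathcal L(H,H^1)}\le C\|\Delta P\|_{\mathcal L(H)}$. Hence the left-hand side and the first integral are bounded in modulus by $C\|\Delta P\|_{\mathcal L(H)}\cE$. The second integral therefore obeys the same bound. Furthermore, by~\eqref{eq:HS},
\[
 \sum_m\|Q^{1/2}(z(X)\psi_m)\|^2=\sum_kq_k\inp{P(z(X)e_k)}{z(X)e_k}\le C\|P\|_{\mathcal L(H)}\|X\|^2 .
\]
Writing $\xi=(\xi+z(X))-z(X)$ gives the claim.
\end{proof}

We bound the left-hand side from below by duality. Set $\sigma:=(1-\theta)/8$, and let $\cO_0\subset\cO$ be the closed concentric cube of measure $1-\sigma$. Choose $\eta\in C_c^\infty(\cO)$ with $\eta=1/\xi$ on $\cO_0$. Suppose that $\psi$ is supported in $\cO_0$ and that $\varphi\in C^\infty(\overline\cO)$. Then $\inp\psi\varphi=\inp{Q^{1/2}(\xi\psi)}{Q^{-1/2}(\eta\varphi)}$. For $v\in C_c^\infty(\cO)$, H\"older's inequality in the basis $(e_k)$ gives
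\[
 \|Q^{-1/2}v\|\le\|v\|^{1-\frac\alpha{2r}}\|(\ell^{-2}-\Delta)^rv\|^{\frac\alpha{2r}} .
\]
Consequently,
\begin{equation}\label{eq:duality}
 |\inp\psi\varphi|\le C\,\|Q^{1/2}(\xi\psi)\|\;\|\varphi\|^{1-\frac\alpha{2r}}\|\varphi\|_{H^{2r}}^{\frac\alpha{2r}} .
\end{equation}

\subsection{Dyadic test functions}

For $\zeta\in C_c^\infty(\cO)$ and a dyadic box $R$, define
\[
 \zeta_R(x):=|R|^{-1/2}\zeta\Bigl(\frac{x_1-\inf R_1}{|R_1|},\dots,\frac{x_d-\inf R_d}{|R_d|}\Bigr).
\]
We use the same notation in lower dimensions. The following Bessel inequality is of a standard kind. Note that the last factor need not have mean zero.

\begin{lemma}\label{lem:bessel}
Let $\zeta=\zeta^1\otimes\dots\otimes\zeta^d$, where $\zeta^i\in C_c^\infty(0,1)$ and $\int\zeta^i=0$ for $i<d$. There is $C_\zeta$ such that, for all $n\in\mathbb N$, all $v\in H$ and all real $c_R$,
\[
 \sum_{R}\inp v{\zeta_R}^2\le C_\zeta\|v\|^2,\qquad
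 \Bigl\|\sum_Rc_R\zeta_R\Bigr\|^2\le C_\zeta\sum_Rc_R^2 .
\]
The sums run over all dyadic boxes of volume $2^{-n}$.
\end{lemma}

\begin{proof}
Let $i<d$. Two dyadic intervals are nested or disjoint. If $I\subset J$, the zero mean gives $|\inp{\zeta^i_I}{\zeta^i_J}|\le C_\zeta(|I|/|J|)^{3/2}$. The absolute row sums of the Gram matrix of $(\zeta^i_I)_I$ are thus at most $C_\zeta\sum_{j\ge0}(2^j+1)2^{-3j/2}<\infty$. By Schur's test, this family satisfies a Bessel inequality. Applying this in each of the first $d-1$ variables gives a Bessel inequality for $(\tilde\zeta_{R'})_{R'}$, where $\tilde\zeta=\zeta^1\otimes\dots\otimes\zeta^{d-1}$.

For fixed $R'$, the intervals $R_d$ with $|R'||R_d|=2^{-n}$ are pairwise disjoint. Hence
\[
 \sum_{R_d}\inp v{\zeta_{R'\times R_d}}^2\le\|\zeta^d\|_{L^2}^2\int_0^1\inp{v(\cdot,x_d)}{\tilde\zeta_{R'}}^2\,\dd x_d .
\]
Summing over $R'$ proves the first inequality. The second is its adjoint.
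\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$, and set
\[
 \Phi:=\chi\otimes\dots\otimes\chi,\qquad\Psi:=\chi'\otimes\dots\otimes\chi'\otimes\chi .
\]
Below, $h$ is always a power of $2$ that tends to zero as $N\to\infty$. For large $N$, the dyadic cubes of side $h$ contained in $\cO_0$ therefore have total measure at least $1-2\sigma$. Let $G_h$ be the span of the functions $\Phi_R$ over these cubes. Their supports are disjoint, so
\begin{equation}\label{eq:inverse}
 \|\Delta\varphi\|\le Ch^{-2}\|\varphi\|,\qquad\|\varphi\|_{H^{2r}}\le Ch^{-2r}\|\varphi\|\qquad\forall\,\varphi\in G_h .
\end{equation}

\smallskip\noindent\textbf{Step 1: arbitrary actuators.}
Choose $h\asymp N^{-1/d}$ with $\dim G_h\ge2N$. Then $G_h\cap\cU^\perp$ contains orthonormal functions $\psi_1,\dots,\psi_N$. For this family, \eqref{eq:inverse} gives $\|\Delta P\|_{\mathcal L(H)}\le Ch^{-2}$. Taking $\varphi=\psi=\psi_m$ in~\eqref{eq:duality} gives $\|Q^{1/2}(\xi\psi_m)\|\ge ch^\alpha$. Lemma~\ref{lem:variance} yields $\cE\gtrsim Nh^{2\alpha+2}\asymp N^{-\beta}$, which is~(i).

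\smallskip\noindent\textbf{Step 2: free cubes.}
Call a dyadic cube of side $h$ \emph{free} if it lies in $\cO_0$ and meets no support. Then
\begin{equation}\label{eq:free}
 \text{the free cubes have total measure at least }\sigma\quad\Longrightarrow\quad\cE\gtrsim h^2 .
\end{equation}
Indeed, apply Lemma~\ref{lem:variance} to the functions $\Phi_R$ with $R$ free. Again $\|\Delta P\|_{\mathcal L(H)}\le Ch^{-2}$. By~\eqref{eq:duality} with $\varphi=1$, we have $\|Q^{1/2}(\xi\Phi_R)\|^2\gtrsim\inp{\Phi_R}1^2=|R|$.

\smallskip\noindent\textbf{Step 3: convex and shape-regular supports.}
A cube of side $h$ that meets $\omega_i$ lies in $\omega_i^h:=\omega_i+[-h,h]^d$. So the hypothesis of~\eqref{eq:free} holds whenever $\sum_i|\omega_i^h|\le\theta+\sigma$.

Adding an axis-parallel segment of length $2h$ to a convex set increases its volume by $2h$ times the measure of its projection. Hence $|\omega_i^h|\le|\omega_i|+Ch$, and we can take $h\asymp N^{-1}$. Together with Step~1, this proves~(ii) for type conv.

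Now suppose that $\omega_i$ contains a ball of radius $r_i=|\omega_i|^{1/d}/\kappa$. Then $\omega_i^h$ lies in the dilate of $\overline{\omega_i}$ by the factor $1+\sqrt d\,h/r_i$ about the center of that ball. Minkowski's inequality gives
\[
 \sum_i|\omega_i^h|\le\sum_i\bigl(|\omega_i|^{1/d}+\kappa\sqrt d\,h\bigr)^d\le\bigl(\theta^{1/d}+\kappa\sqrt d\,hN^{1/d}\bigr)^d .
\]
We can thus take $h\asymp N^{-1/d}$, which proves~(ii) for type reg.

\smallskip\noindent\textbf{Step 4: boxes with few free cubes have large facets.}
It remains to show that $\cE\gtrsim N^{-2}(\log N)^{d-1}$ for boxes. Choose
\[
 \varepsilon:=\frac1{3d},\qquad h\asymp N^{-1+\varepsilon},\qquad w:=N^{-2\varepsilon}.
\]
If the free cubes have total measure at least $\sigma$, then~\eqref{eq:free} gives more than we need. Suppose that they do not. The points of $\cO_0\setminus\bigcup_i\omega_i$ that belong to some $\omega_i^h$ then have measure at least $1-2\sigma-\sigma-\theta=5\sigma$. Each of them lies in $S+[-h,h]^d$ for some closed facet $S$ of a support.

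Let $S=\overline{S'}\times\{t\}$ be a facet normal to the last axis, with $S'=\prod_{i<d}S_i$. Define its \emph{core} as
\[
 \bigl\{x:\ |x_d-t|\le h,\ \ [x_i-w,x_i+w]\subset S_i\text{ for all }i<d\bigr\}.
\]
Cores of the other facets are defined in the same way. The part of $S+[-h,h]^d$ outside the core has measure at most $Ch(w+h)$. There are at most $2dN$ facets, and $Nh(w+h)\to0$. For large $N$, the cores therefore cover a subset of $\cO_0$ of measure at least $4\sigma$.

Put $\sigma_1:=\sigma/d$. After relabeling the axes, the cores of the facets normal to the last axis cover a set $\Gamma\subset\cO_0$ with $|\Gamma|\ge4\sigma_1$.

\smallskip\noindent\textbf{Step 5: good boxes.}
Let $n$ be the least integer with $2^dN2^{-n}\le\sigma_1$, so that $2^{-n}\asymp N^{-1}$. Consider the dyadic boxes $R$ with
\[
 |R|=2^{-n},\qquad N^{-3\varepsilon}\le|R_i|\le w\quad\text{for }i<d .
\]
They come in at least $c(\log N)^{d-1}$ shapes, and the boxes of each shape tile $\cO$ up to a null set. By the choice of $\varepsilon$,
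\begin{equation}\label{eq:height}
 cN^{-1+2\varepsilon}\le|R_d|\le N^{-1+3\varepsilon(d-1)}=N^{-3\varepsilon}\le\min_{i<d}|R_i| .
\end{equation}
Call such a box \emph{good} if
\begin{enumerate}[label=(\alph*)]
\item $R\subset\cO_0$;
\item $R$ contains no vertex of a support;
\item some support has a facet $\overline{S'}\times\{t\}$ with $R'\subset S'$ and $t\in R_d$.
\end{enumerate}
Fix a shape. The boxes that meet $\cO_0$ and violate~(a) have total measure $O(w)$. Those that violate~(b) have total measure at most $2^dN2^{-n}\le\sigma_1$. Condition~(c) holds as soon as $R$ contains a point $x\in\Gamma$ such that $x_d$ has distance greater than $h$ from $|R_d|\mathbb Z$. By~\eqref{eq:height}, the points that fail this distance condition have measure at most $2h/|R_d|=O(N^{-\varepsilon})$. Hence, for large $N$, the good boxes of each shape have total measure at least $2\sigma_1$.

We claim that $\Psi_R\in\cU^\perp$ for every good $R$. Let $\omega=I_1\times\dots\times I_d$ be a support that meets $R$. By~(b), there is an index $i$ such that $R_i$ contains no endpoint of $I_i$. Then $R_i\subset I_i$. If $i=d$, then by~(c) the set $\omega$ contains a boundary point of some support. This is impossible, because the supports are open and pairwise disjoint. So $i<d$, and integration in $x_i$ gives $\inp{\one_\omega}{\Psi_R}=0$.

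\smallskip\noindent\textbf{Step 6: summation over the shapes.}
Apply Lemma~\ref{lem:variance} to $\psi_R:=|R_d|\Psi_R$, where $R$ runs over the good boxes of all shapes. Then
\[
 \Delta Pv=\sum_{i=1}^d\sum_R\frac{|R_d|^2}{|R_i|^2}\inp v{\Psi_R}\,(\partial_i^2\Psi)_R .
\]
The quotients are at most one by~\eqref{eq:height}. Lemma~\ref{lem:bessel} applies to $\Psi$ and to each $\partial_i^2\Psi$. Thus $\|\Delta P\|_{\mathcal L(H)}\le C$.

Take $\varphi(x)=x_1\cdots x_{d-1}$. Since $\int\chi'=0$ and $\int t\chi'(t)\,\dd t=-1$, we have $|\inp{\psi_R}\varphi|=|R|^{3/2}$. Now~\eqref{eq:duality} and Step~5 give
\[
 \cE\gtrsim\sum_{R\text{ good}}|R|^3=2^{-2n}\sum_{R\text{ good}}|R|\gtrsim N^{-2}(\log N)^{d-1}.
\]
Together with Step~1, this proves~(ii) for type box.
\end{proof}

\section{Attaining the bounds via oblique projections}\label{sec:upper}

\subsection{The feedback and the stabilization result}

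We use the feedback of~\cite[Sect.~3.1]{AHR}. Given an actuator space $\cU$, let $\widetilde\cU\subset V$ be a space of the same dimension with $H=\cU\oplus\widetilde\cU^\perp$. For example, $\widetilde\cU$ may be spanned by one nonnegative bump function in each support. Let $\Pi$ be the projection onto $\widetilde\cU$ along $\cU^\perp$. Its adjoint $\Pi^*$ is the projection onto $\cU$ along $\widetilde\cU^\perp$. The feedback with gain $\lambda>0$ is
\begin{equation}\label{eq:feedback}
 \sum_iu_i(t)\one_{\omega_i}=-\lambda\,\Pi^*\Pi X_t .
\end{equation}

\begin{theorem}[Stabilization with small residual]\label{thm:upper}
Let Assumption~\ref{ass:standing} hold, and let $\star\in\{{\rm reg},{\rm box},{\rm conv}\}$. Suppose that $\beta\ne2$ or $\star={\rm reg}$. There exist $c,C,N_0$ such that, for every $N\ge N_0$, some $N$-configuration of type $\star$ has the following property. For every $\widetilde\cU$ as above and all sufficiently large $\lambda$, the solutions of~\eqref{eq:sys}, \eqref{eq:feedback} satisfy
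\begin{equation}\label{eq:upper}
 \E\|X_t\|^2\le2e^{-cN^{2/d}t}\,\E\|X_0\|^2+C\,\fr_\star(N),\qquad t\ge0 .
\end{equation}
If $\beta=2$ and $\star\in\{{\rm box},{\rm conv}\}$, the same holds with $\fr_\star(N)(\log N)^4$ in place of $\fr_\star(N)$.

The configuration depends only on $\star,d,\alpha,\theta$ and $N$. For the types {\rm box} and {\rm conv}, the constants $c,C,N_0$ do not depend on $\theta$.
\end{theorem}

We first reduce the theorem to an approximation problem in $H^1(\cO)'$, and then solve that problem.

\subsection{A closed-loop estimate}

Let $\cS$ be a finite-dimensional subspace of $H^1(\cO)'$. For $g\in H$, the distance from $g$ to $\cS$ in that space is
\begin{equation}\label{eq:dist}
 \dist(g,\cS)=\sup\bigl\{\inp gv:\ v\in H^1(\cO),\ \|v\|_{H^1}\le1,\ \cS\text{ annihilates }v\bigr\}.
\end{equation}
We define
\[
 \fp(\cS):=\sup_{\|g\|\le1}\dist(g,\cS),\qquad\Theta(\cS):=\sum_kq_k\dist(\xi e_k,\cS)^2 .
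\]
The first quantity is a Poincar\'e constant and governs the decay rate. The second governs the residual, and it can be much smaller than $\fp(\cS)^2$.

\begin{proposition}\label{prop:closed}
Let Assumption~\ref{ass:standing} hold. Put $\iota=1$ if $d=2$, and $\iota=0$ otherwise. There are $\fp_0,C>0$, independent of $\cU$, with the following property. If $\fp,\Theta$ are positive numbers with $\fp(\cU)\le\fp\le\fp_0$ and $\Theta(\cU)\le\Theta$, then for all sufficiently large $\lambda$ the closed loop satisfies
\[
 \E\|X_t\|^2\le2e^{-\nu t/(2\fp^2)}\,\E\|X_0\|^2+C(\Theta+\iota\,\fp^4),\qquad t\ge0 .
\]
\end{proposition}

\begin{proof}
Let $A_\lambda$ be the positive self-adjoint operator in $H$ associated with the form
\[
 \|v\|_\lambda^2:=\nu\|v\|_{H^1}^2+\lambda\|\Pi v\|^2,\qquad v\in V .
\]
Given $g\in H$, let $\phi\in\cU$ be its best approximation in $H^1(\cO)'$. As $\cU$ has finite dimension, $\|\phi\|\le C_\cU\|g\|$. Since $v-\Pi v\in\cU^\perp$, we have $\inp gv=\inp{g-\phi}v+\inp\phi{\Pi v}$. Therefore
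\[
 \|A_\lambda^{-1/2}g\|=\sup_{\|v\|_\lambda\le1}\inp gv\le\nu^{-1/2}\dist(g,\cU)+C_\cU\lambda^{-1/2}\|g\| .
\]
In view of~\eqref{eq:HS}, for all large $\lambda$ we obtain
\begin{equation}\label{eq:large-gain}
 \|v\|^2\le\frac{2\fp^2}\nu\|v\|_\lambda^2\quad\forall\,v\in V,\qquad
 \sum_kq_k\|A_\lambda^{-1/2}(\xi e_k)\|^2\le\frac{2\Theta}\nu .
\end{equation}

Let $Z$ solve $\dd Z+A_\lambda Z\,\dd t=\xi\,\dd W$ with $Z_0=0$. The It\^o isometry and the identity $\int_0^\infty e^{-2tA_\lambda}\dd t=\frac12A_\lambda^{-1}$ give
\begin{equation}\label{eq:Z}
 \E\|Z_t\|^2\le\frac\Theta\nu,\qquad\E\|Z_t\|_\lambda^2\le\frac12\sum_kq_k\|\xi e_k\|^2\le C .
\end{equation}
The difference $Y:=X-Z$ starts from $X_0$ and satisfies
\[
 \dd Y+\bigl(A_\lambda Y+(a-\nu)X+b\cdot\nabla X+f(X)\bigr)\dd t=z(X)\,\dd W .
\]
By It\^o's formula and~\eqref{eq:HS}, for a.e.\ $t$,
\[
 \frac{\dd}{\dd t}\E\|Y\|^2\le\E\Bigl[-2\|Y\|_\lambda^2+C\|Y\|\|Y\|_\lambda+C\|Z\|^2+2|\inp{b\cdot\nabla Z}Y|\Bigr].
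\]
If $d\ge3$, assumption~(A1) permits an integration by parts without boundary terms, so that
\[
 |\inp{b\cdot\nabla Z}Y|=|\inp Z{\dv(bY)}|\le C\|Z\|\|Y\|_\lambda .
\]
If $d=2$, we use instead $|\inp{b\cdot\nabla Z}Y|\le C\|Z\|_\lambda\|Y\|\le C\fp\|Z\|_\lambda\|Y\|_\lambda$. In both cases $\|Y\|\|Y\|_\lambda\le C\fp_0\|Y\|_\lambda^2$. For small $\fp_0$, Young's inequality, \eqref{eq:Z} and~\eqref{eq:large-gain} now yield
\[
 \frac{\dd}{\dd t}\E\|Y\|^2\le-\E\|Y\|_\lambda^2+C(\Theta+\iota\,\fp^2)\le-\frac\nu{2\fp^2}\E\|Y\|^2+C(\Theta+\iota\,\fp^2).
\]
The claim follows from Gronwall's lemma, \eqref{eq:Z} and $\|X\|^2\le2\|Y\|^2+2\|Z\|^2$.
\end{proof}

\subsection{Approximation by plates}

A \emph{plate} is a functional on $H^1(\cO)$ of the form
\begin{equation}\label{eq:plate}
 v\longmapsto\int_{S'}\varrho(x')\,v(x',t)\,\dd x',
\end{equation}
where $S'\subset(0,1)^{d-1}$ is a box, $t\in(0,1)$, and $\varrho\colon S'\to(0,1]$ is concave. It is bounded by the trace theorem. It is \emph{flat} if $\varrho=1$. Flat plates will be thickened into boxes, and general plates into convex sets. To treat both cases together, we adopt a convention. For type box, all plates are flat and $\tau:=(d-1)/2$. For type conv, all plates are allowed and $\tau:=0$.

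\begin{lemma}[One cube]\label{lem:cube}
For every integer $n\ge2$, there is a family of at most $Cn$ plates with the following property. If they all annihilate $v\in H^1(\cO)$, then
\begin{equation}\label{eq:cube}
 \|v\|\le C\|\nabla v\|,\qquad|\inp pv|\le C\,\frac{(\log n)^\tau}n\,\|p\|\,\|\nabla v\|
\end{equation}
for all polynomials $p$ of degree at most $r$. Here $C$ depends only on $d$ and $r$.
\end{lemma}

\begin{proof}
In both constructions, the span of the plates contains the integral over a full slice $(0,1)^{d-1}\times\{t\}$. If this integral of $v$ vanishes, then $|\int_\cO v|\le\|\partial_dv\|$, and the Poincar\'e--Wirtinger inequality gives the first estimate. It thus suffices to prove the second estimate with $\|v\|_{H^1}$ in place of $\|\nabla v\|$. We shall use that all norms on the polynomials of degree at most $r$ are equivalent.

\smallskip\noindent\textbf{Type conv.}
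Consider the space of polynomials in $x'$ of degree at most $r$, and recall that $r\ge2$. All its elements close to $\frac12-|x'|^2/(4d)$ are concave on $(0,1)^{d-1}$, with values in $(0,1]$. So the space has a basis of such polynomials. Use each basis element as a weight $\varrho$ on each of the full slices at the heights $t_m=(m-\frac12)/n$, $1\le m\le n$. If these plates annihilate $v$, then $\phi(t):=\int p(x',t)v(x',t)\,\dd x'$ vanishes at every $t_m$. Hence
\[
 |\inp pv|\le\|\phi\|_{L^1}\le n^{-1}\|\phi'\|_{L^1}\le Cn^{-1}\|p\|\|v\|_{H^1}.
\]

\smallskip\noindent\textbf{Type box.}
Roth's theorem~\cite{Roth80} provides, for each $n\ge2$, points $y^1,\dots,y^n\in[0,1]^d$ such that
\[
 \|D\|\le C_d\frac{(\log n)^{(d-1)/2}}n,\qquad
 D(x):=x_1\cdots x_d-\frac1n\#\{m:\ y^m_i<x_i\text{ for all }i\}.
\]
The norm $\|D\|$ depends continuously on the points. We may therefore assume that no coordinate equals $0$, $\frac12$ or $1$. Let $T$ apply the tent map $t\mapsto1-|2t-1|$ to each coordinate. Then $T$ preserves Lebesgue measure, and $Ty^m\in\cO$. For $J\subset\{1,\dots,d\}$, write $\partial_J=\prod_{i\in J}\partial_i$.

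For $G\in C^\infty(\overline\cO)$, set $\widetilde G(y):=G(Ty)\prod_i2(1-y_i)$. The symmetry of the tent map gives $\int\widetilde G=\int G$. Moreover, $\widetilde G$ vanishes on the faces $y_i=1$. The fundamental theorem of calculus, applied in each variable, shows that $\widetilde G(y)$ is the integral of $(-1)^d\partial_1\cdots\partial_d\widetilde G$ over $\prod_i(y_i,1)$. By Fubini's theorem,
\[
 \int_\cO G-\frac1n\sum_m\widetilde G(y^m)=(-1)^d\inp D{\partial_1\cdots\partial_d\widetilde G}.
\]
With weights $c_m$ that do not depend on $G$, we obtain
\begin{equation}\label{eq:cubature}
 \Bigl|\int_\cO G-\sum_mc_mG(Ty^m)\Bigr|\le C\|D\|\sum_{J}\|\partial_JG\| .
\end{equation}

Now let $v\in C^\infty(\overline\cO)$, and put
\[
 F(y):=\int_0^{y_1}\!\cdots\int_0^{y_{d-1}}v(x',y_d)\,\dd x' .
\]
For $I\subset\{1,\dots,d-1\}$, let $\pi_Iy$ be obtained from $y$ by replacing $y_i$ with $1$ for all $i\notin I\cup\{d\}$. We have $v=\partial_1\cdots\partial_{d-1}F$, and $F=0$ whenever $y_i=0$ for some $i<d$. Integration by parts in the first $d-1$ variables gives
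\[
 \inp pv=\int_\cO G,\qquad G:=\sum_I(-1)^{|I|}(F\,\partial_Ip)\circ\pi_I .
\]
The derivative $\partial_J(F\circ\pi_I)$ vanishes unless $J\subset I\cup\{d\}$. In that case it arises from $v$ or $\partial_dv$ by integrating each variable $x_i$ with $i<d$ and $i\notin J$ over a subinterval of $(0,1)$. By the Cauchy--Schwarz inequality, its norm is at most $\|v\|_{H^1}$. Leibniz's rule then gives $\|\partial_JG\|\le C\|p\|\|v\|_{H^1}$ for all $J$.

The $2^{d-1}n$ functionals $v\mapsto F(\pi_ITy^m)$ are flat plates, and those with $I=\emptyset$ are full slices. The sum $\sum_mc_mG(Ty^m)$ is a linear combination of these functionals, with coefficients independent of $v$. By~\eqref{eq:cubature}, it differs from $\inp pv$ by at most $C\|D\|\|p\|\|v\|_{H^1}$. This estimate extends to all $v\in H^1(\cO)$ by density, which proves the lemma.
\end{proof}

\begin{proposition}[All scales]\label{prop:plates}
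Let $\star\in\{{\rm box},{\rm conv}\}$. For all large $N$, there is a space $\cS$ spanned by at most $N$ plates, depending only on $\star,d,\alpha,N$, such that
\[
 \fp(\cS)\le CN^{-1/d},\qquad
 \Theta(\cS)\le\begin{cases}C\,\fr_\star(N),&\beta\ne2,\\ C\,\fr_\star(N)(\log N)^4,&\beta=2.\end{cases}
\]
\end{proposition}

\begin{proof}
Let $\Lambda_j$ be the orthogonal projection onto the functions that are polynomials of degree at most $r$ on each dyadic cube of side $2^{-j}$. Put $\Lambda_{-1}:=0$. The derivatives of $\xi e_k$ of order $r+1$ are bounded by $C(1+|k|)^{r+1}$. Since $0<2\alpha-d<2r+2$, Taylor's formula gives, for $j\ge-1$,
\begin{equation}\label{eq:jackson}
 \sum_kq_k\|(1-\Lambda_j)(\xi e_k)\|^2\le C\sum_k\frac{\min\{1,2^{-j}(1+|k|)\}^{2r+2}}{(1+|k|)^{2\alpha}}\le C2^{-j(2\alpha-d)} .
\end{equation}

Fix $L\ge1$ and integers $n_0,\dots,n_L\ge2$. Write $M_j:=2^{jd}$ and $M:=M_L$. For each $j\le L$, place a rescaled copy of the family of Lemma~\ref{lem:cube}, with $n=n_j$, in every dyadic cube of side $2^{-j}$. This uses at most $C\sum_jM_jn_j$ plates. Let $\cS$ be their span.

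Suppose that $\cS$ annihilates $v$, and let $g\in H$. Rescale~\eqref{eq:cube} and sum over the cubes of one level by the Cauchy--Schwarz inequality. Since $\|(\Lambda_j-\Lambda_{j-1})g\|\le\|(1-\Lambda_{j-1})g\|$, we get
\begin{align*}
 \|v\|&\le C2^{-L}\|\nabla v\|,\\
 |\inp{(\Lambda_j-\Lambda_{j-1})g}v|&\le C2^{-j}\frac{(\log n_j)^\tau}{n_j}\|(1-\Lambda_{j-1})g\|\,\|\nabla v\| .
\end{align*}
By~\eqref{eq:dist}, the first inequality gives $\fp(\cS)\le CM^{-1/d}$. Next, decompose $g=\sum_{j=0}^L(\Lambda_j-\Lambda_{j-1})g+(1-\Lambda_L)g$ with $g=\xi e_k$. Apply Minkowski's inequality in $k$ and~\eqref{eq:jackson}. As $2\alpha-d+2=\beta d$, the result is
\begin{equation}\label{eq:levels}
 \Theta(\cS)^{1/2}\le C\sum_{j=0}^LM_j^{-\beta/2}\frac{(\log n_j)^\tau}{n_j}+CM^{-\beta/2}.
\end{equation}

It remains to choose the $n_j$. Let $\gamma:=\frac12(1+\frac\beta2)$.
\begin{itemize}
\item If $\beta<2$, then $\beta/2<\gamma<1$. Take $n_j=\lceil2(M/M_j)^\gamma\rceil$. The sum in~\eqref{eq:levels} is at most
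\[
 CM^{-\beta/2}\sum_j(M_j/M)^{\gamma-\beta/2}(1+L-j)^\tau\le CM^{-\beta/2}.
\]
\item If $\beta>2$, then $1<\gamma<\beta/2$. Take $n_j=1+\lceil MM_j^{-\gamma}\rceil$. The sum is at most
\[
 CM^{-1}(\log M)^\tau\sum_jM_j^{\gamma-\beta/2}\le CM^{-1}(\log M)^\tau .
\]
\item If $\beta=2$, take $n_j=1+\lceil M/(LM_j)\rceil$. Each term is at most $CLM^{-1}(\log M)^\tau$, so the sum is at most $CM^{-1}(\log M)^{\tau+2}$.
\end{itemize}
In each case $\sum_jM_jn_j\le CM$. The number of plates is thus at most $C_1M$, where $C_1$ depends only on $d$ and $\alpha$. Take the largest $L$ with $C_12^{Ld}\le N$. Then $M\asymp N$, and the proposition follows.
\end{proof}

\subsection{Construction of the supports}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Types box and conv.}
Enumerate the plates of Proposition~\ref{prop:plates}, and denote their data in~\eqref{eq:plate} by $(S_i',t_i,\varrho_i)$. For $\delta>0$, define
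\[
 \omega_i:=\bigl\{x:\ x'\in S_i',\ \ t_i+i\delta<x_d<t_i+i\delta+\delta\varrho_i(x')\bigr\}.
\]
These sets are open and convex, and they are boxes if the plates are flat. For small $\delta$, the intervals $(t_i+i\delta,t_i+(i+1)\delta)$ lie in $(0,1)$ and are pairwise disjoint, even if some of the $t_i$ coincide. The total measure is at most $N\delta$. So for small $\delta$ we have an $N$-configuration of the required type.

For $v\in H^1(\cO)$, the fundamental theorem of calculus in $x_d$ gives
\[
 \Bigl|\frac1\delta\int_{\omega_i}v-\int_{S_i'}\varrho_i\,v(\cdot,t_i)\Bigr|
 \le\int_{S_i'}\int_{t_i}^{t_i+(i+1)\delta}|\partial_dv|\le\sqrt{(N+1)\delta}\;\|v\|_{H^1}.
\]
The best approximation of $g\in H$ from $\cS$ can be written as a combination of the plates with coefficients bounded by $C_\cS\|g\|$. Replace the $i$th plate by $\delta^{-1}\one_{\omega_i}$. If $\delta$ is small enough in terms of $\cS$ and $N$, we obtain
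\[
 \dist(g,\cU)\le\dist(g,\cS)+N^{-1}\|g\|\qquad\forall\,g\in H .
\]
Thus $\fp(\cU)\le CN^{-1/d}$ and $\Theta(\cU)\le2\Theta(\cS)+CN^{-2}$. Now apply Proposition~\ref{prop:closed} with $\fp=CN^{-1/d}$. The term $\iota\,\fp^4$ is present only for $d=2$, where it has order $N^{-2}\lesssim\fr_\star(N)$. Proposition~\ref{prop:plates} then gives~\eqref{eq:upper} and its variant for $\beta=2$. The number $\theta$ has entered only through the choice of $\delta$.

\smallskip\noindent\textbf{Type reg.}
Here we use the layout of~\cite{AHR}. Divide $\cO$ into $\lfloor N^{1/d}\rfloor^d$ equal cubes, and place in each a concentric cube of volume fraction $\theta$. A function in $H^1(\cO)\cap\cU^\perp$ has mean zero on every support. The Poincar\'e inequality on each cell therefore gives $\fp(\cU)\le CN^{-1/d}$. By~\eqref{eq:HS}, $\Theta(\cU)\le C\fp(\cU)^2\le CN^{-2/d}$. Proposition~\ref{prop:closed} completes the proof.
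\end{proof}

\begin{remark}[The rotating-flow example]
The additive-noise example of~\cite[Sect.~5.1]{AHR} satisfies Assumption~\ref{ass:standing}. It has $d=2$ and $\alpha=3/2$, so $\beta=3/2$. The optimal residual on uniform grids of fixed volume fraction $\theta<1$ has order $N^{-1}$. With the rectangles constructed above it has order $N^{-3/2}$, and no $N$ actuators in $L^2(\cO)$ achieve a smaller order. Theorem~\ref{thm:lower} also shows that, for fixed actuators, the residual stays bounded away from zero as $\lambda\to\infty$.
\end{remark}

\section*{Conclusion}

Under Assumption~\ref{ass:standing}, the residual of order $N^{-2/d}$ obtained from the standard coercivity argument is optimal for shape-regular actuators. Thin actuators lower it by a power of $N$. For $\beta\ne2$, the best orders for axis-parallel boxes and for convex sets are those in~\eqref{eq:rates}, and the oblique-projection feedback attains them. Nonlinear or dynamic controllers can improve on these designs only by a constant factor.

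Two questions remain open. The first is the exact power of the logarithm at $\beta=2$, that is, at $\alpha=3d/2-1$. The second concerns control effort. We choose the thickness of the supports and the gain after $N$, and we do not estimate them. The lower bounds persist under any constraint on the effort, but they may then cease to be attainable.

\end{document}
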